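\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\X}{{\sf X}}
\newcommand{\Y}{{\sf Y}}

\title{A Moving Nash Equilibrium Triggers Divergence of\\ Optimistic Learning in Periodic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic and extra-gradient multiplicative weights converge to the Nash equilibrium of a fixed zero-sum game. One therefore expects them to follow the equilibrium when the game varies slightly and slowly. We prove that this expectation is false. If two payoffs of Rock-Paper-Scissors oscillate with any small amplitude and any small enough frequency, an open set of trajectories approaches the boundary of the strategy space exponentially fast, and their time-averages do not converge. The divergence holds for a general class of regularizers and near an open set of $n\times n$ games for every $n\ge3$. It is governed by an explicit index, which couples the motion of the equilibrium to the change in the interaction between the players. We also prove a global version. For every small learning rate $\eta$, there is a periodic game within $32\eta$ of Rock-Paper-Scissors in which learning diverges from every initial state in a prescribed compact set, which may include the Nash equilibrium itself. The order $\eta$ is optimal.
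\end{abstract}

\section{Introduction}
In a zero-sum game, players who adapt to their cumulative payoffs circle around the Nash equilibrium without reaching it~\cite{mpp}. The standard remedy is to add a prediction of the next payoff. The resulting optimistic and extra-gradient algorithms damp the cycles, and the strategies themselves converge~\cite{dp,mlz,wei}. Their best-known instances on the simplex are optimistic multiplicative weights (OMWU) and extra-gradient multiplicative weights (Extra-MWU).

Payoffs often change with the time of day or the season, which motivates periodic games. Most results on such games assume that the equilibrium stays fixed. Under this assumption, continuous-time learning is recurrent~\cite{fiez}, and extra-gradient methods converge~\cite{feng23,feng24}. In particular, Extra-MWU converges whenever the stage games share a unique fully mixed equilibrium, while OMWU can diverge if the payoff matrix changes sign in every round~\cite{feng24}. Fujimoto, Ariu, and Abe~\cite{faa} let the equilibrium move. They found that gradient descent-ascent diverges when its cycle synchronizes with the game, and they proved this for two actions without the boundary constraint. They asked what happens to optimistic and extra-gradient learning when the equilibrium moves.

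The natural guess is that damping removes the divergence, at least for weak and slow variation. For projected optimistic gradient descent this is true: the sum of the squared Nash gaps is bounded in terms of the variation of the games and their equilibria~\cite{apfs}. Algorithms that keep cumulative payoffs, such as OMWU, can be very slow near the boundary~\cite{cai,laz}. However, those examples are fixed games, in which the algorithms eventually converge.

This study shows that, with three or more actions, the guess fails for these algorithms. An arbitrarily weak and slow oscillation can make the distance to the boundary decay exponentially forever, although every stage game has a unique fully mixed equilibrium and is arbitrarily close to one fixed game. Thus, the common equilibrium assumed for Extra-MWU in~\cite{feng24} cannot be replaced by an approximately common one, however good the approximation. We first present the phenomenon in Rock-Paper-Scissors. We then identify the index that governs it in $n\times n$ games. Finally, we determine the order of the amplitude needed to trigger it from the equilibrium. All the results are in discrete time and respect the boundary constraint.

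\section{Setting}
\subsection{Normal-Form Games}
Players $\X$ and $\Y$ have $n$ actions each, the rows and the columns of a matrix $U$. An \emph{action} means any one of these $2n$ rows and columns. A strategy profile is $z=(x,y)\in\mc Z:=\Delta^{n-1}\times\Delta^{n-1}$, and $z_r$ is the probability of action $r$. Player $\X$ receives $x^{\rm T}Uy$, and $\Y$ receives its negative. The payoffs of all the actions form the vector
\begin{equation}
F_U(z):=(Uy,\,-U^{\rm T}x),\qquad\text{which satisfies}\quad F_U(z)\cdot z'=-F_U(z')\cdot z. \label{skew}
\end{equation}
Vector norms are Euclidean and matrix norms are spectral. We write $P:=I-\one\one^{\rm T}/n$, and $\Pi$ applies $P$ to both halves of a vector in $\mathbb R^{2n}$.

A square game is \emph{regular} if its Nash equilibrium $z^*=(x^*,y^*)$ is unique and fully mixed. The linear equations that make each player indifferent among all of their actions are then nonsingular, since a second solution would give a second equilibrium near $z^*$. Hence regular games form an open set, on which $z^*$ is analytic in $U$.

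\subsection{Periodic Games}
In round $t=0,1,\dots$, the players face a matrix $U_t$ with $\|U_t\|\le L$. The game is \emph{periodic} if the sequence $(U_t)$ is periodic. Our main case is $U_t=U(\omega t)$ for a $2\pi$-periodic $C^1$ curve $U(\phi)$. This sequence is periodic when $2\pi/\omega$ is an integer, but our results on it do not need that condition.

\subsection{Optimistic and Extra-Gradient Learning}
A \emph{regularizer} is a function $h(z)=\sum_r\theta(z_r)$, where $\theta$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$ with $\theta''\ge1$. Examples are the entropic regularizer, $\theta(p)=p\log p$, and the Euclidean one, $\theta(p)=p^2/2$. Let $Q(s):=\arg\max_{z\in\mc Z}[s\cdot z-h(z)]$. For a learning rate $0<\eta\le1/(4L)$ and an initial score $s_0\in\mathbb R^{2n}$, Follow the Regularized Leader with a prediction $m_t$ is
\begin{equation}
z_t=Q(s_t+\eta m_t),\qquad g_t=F_{U_t}(z_t),\qquad s_{t+1}=s_t+\eta g_t. \label{alg}
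\end{equation}
All our results hold for each of the two predictions
\[
m_t=g_{t-1},\ m_0=0\quad\text{(optimistic)},\qquad m_t=F_{U_t}(Q(s_t))\quad\text{(extra-gradient)}.
\]
With the entropic regularizer, these are OMWU and Extra-MWU. The uniform initialization is $s_0=0$. Only $\Pi s$ affects the strategies, so we identify scores with the same projection.

The \emph{lag} $\gamma_r(s)$ of action $r$ is the highest score of its owner minus the score of $r$. We write $\gamma_{t,r}:=\gamma_r(s_t)$ and $E_t:=\max_r\gamma_{t,r}$.

\begin{definition}[Divergence]
Learning \emph{diverges} if there is $c>0$ such that $E_t\ge ct$ for all large $t$.
\end{definition}

Divergence implies $\min_r z_{t,r}\to0$ (see Eq.~\eqref{weight}). For OMWU and Extra-MWU, it implies $\min_r z_{t,r}\le\exp(1-ct)$, so the Kullback--Leibler divergence from any fully mixed profile grows linearly in time.

\subsection{Relay of Actions}
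An action with a large lag is hardly played. Its absence can make an action of the opponent unprofitable, and that action then builds up a lag of its own.

\begin{definition}[Relay cycle]
Let $U$ be regular with $n\ge3$, and let $a$ and $b$ belong to different players. We write $a\to b$ if the subgame without $a$ and $b$ is regular and, at its equilibrium $u\in\mc Z$, action $a$ earns $\rho>0$ more than its owner's payoff, while $b$ earns $\sigma>0$ less than its owner's payoff. A \emph{relay cycle} is a sequence $a_1\to a_2\to\dots\to a_K\to a_1$ of distinct actions.
\end{definition}

We denote the data of $a_k\to a_{k+1}$ by $u^k,\rho_k,\sigma_k$, with indices modulo $K$. The relations $a\to b$ and $b\to a$ exclude each other, so $K\ge4$. A relay cycle persists under small changes of $U$, and its data are analytic in $U$. By definition,
\begin{equation}
F_U(u)\cdot z=\rho z_a-\sigma z_b\qquad(z\in\mc Z). \label{relay}
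\end{equation}
The left side vanishes at $z=z^*$ by Eq.~\eqref{skew}. Hence, in every fixed game,
\begin{equation}
\rho_kz^*_{a_k}=\sigma_kz^*_{a_{k+1}},\qquad\prod_{k=1}^K\frac{\sigma_k}{\rho_k}=1. \label{neutral}
\end{equation}

\begin{definition}[Index]
Suppose that all the games $U(\phi)$ have the same relay cycle. Let $\bar\rho_k$ and $\bar\sigma_k$ be the means of $\rho_k(U(\phi))$ and $\sigma_k(U(\phi))$ over $\phi$. The \emph{index} of the cycle is $\Lambda:=\prod_k\bar\sigma_k/\bar\rho_k$.
\end{definition}

\section{Example: Seasonal Rock-Paper-Scissors}
The phenomenon already appears in the following game, whose actions are ordered as Rock, Paper, Scissors.

\begin{example}[Seasonal Rock-Paper-Scissors]\label{ex}
For $0<\varepsilon<1$, let
\[
U(\phi)=\begin{pmatrix}p&-1+p&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad p=\varepsilon\sin\phi .
\]
\end{example}

\subsection{Analysis of the Relay}
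The indifference equations have determinant $\pm(9-3p)$. Every stage game is regular, with
\[
x^*=\frac{(3,\ 3-2p,\ 3-p)}{9-3p},\qquad y^*=\frac{(3-p,\ 3+p,\ 3-3p)}{9-3p}.
\]
The six actions form a relay cycle. Each line below is checked by computing $Uy$ and $U^{\rm T}x$ at the subgame equilibrium $u=(x,y)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
a\to b&x&y&\rho&\sigma\\\hline
{\rm R}_\X\to{\rm P}_\Y&(0,1,2)/3&(1,0,2)/3&1+p/3&1\\
{\rm P}_\Y\to{\rm S}_\X&(2,1-p,0)/(3-p)&(2,0,1-p)/(3-p)&1&\frac{3+p}{3-p}\\
{\rm S}_\X\to{\rm R}_\Y&(1,2-p,0)/(3-p)&(0,2,1-p)/(3-p)&1&1\\
{\rm R}_\Y\to{\rm P}_\X&(1,0,2-p)/(3-p)&(0,1,2-p)/(3-p)&\frac{3-2p}{3-p}&1\\
{\rm P}_\X\to{\rm S}_\Y&(2,0,1)/3&(2-p,1+p,0)/3&1-p&1-2p/3\\
{\rm S}_\Y\to{\rm R}_\X&(0,2,1)/3&(1,2,0)/3&1&1-p
\end{array}
\]
The mean of $3/(3-p)$ is $\mu:=3/\sqrt{9-\varepsilon^2}\in(1,2)$. Therefore,
\begin{equation}
\Lambda=\frac{2\mu-1}{2-\mu}>1,\qquad\Lambda=1+\frac{\varepsilon^2}{6}+O(\varepsilon^4). \label{exindex}
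\end{equation}

\subsection{Divergence of Learning Dynamics}
The next two theorems are special cases of the general results below. The full proofs are in the Appendix.

\begin{theorem}[Divergence at every amplitude]\label{T1}
In Example~\ref{ex}, fix any $0<\varepsilon<1$, any regularizer, and any $\eta\le1/16$. For every sufficiently small $\omega>0$, there is a nonempty open set of initial scores from which learning in $U_t=U(\omega t)$ diverges and neither player's time-average strategy converges.
\end{theorem}

\begin{proof}
Apply Thm.~\ref{T3} with $L=4$ and Eq.~\eqref{exindex}.
\end{proof}

\begin{theorem}[Divergence from the Nash equilibrium]\label{T2}
Let $\bar U$ be Rock-Paper-Scissors, let the regularizer be entropic or Euclidean, and let $\eta\le1/128$. For every compact set $\mc K$ of initial scores, there is a periodic game with $\|U_t-\bar U\|\le32\eta$ for all $t$ in which learning diverges from every $s_0\in\mc K$.
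\end{theorem}

\begin{proof}
Apply Thm.~\ref{T6} with $L=2$. Here $\|\bar U\|=\sqrt3$ and $\Gamma=13\sqrt6<32$.
\end{proof}

\subsection{Interpretation}
Suppose that $\X$'s Rock has a large lag $G$. The prediction damps the remaining cycles, so the players settle near the equilibrium of the game without that action. There, $\Y$ has no use for Paper. Rock is profitable, but it needs about $G/(\eta\rho)$ rounds to catch up, and meanwhile $\Y$'s Paper falls behind by about $G\sigma/\rho$. The lag is then handed to $\X$'s Scissors, and so on.

In a fixed game, these ratios multiply to one by Eq.~\eqref{neutral}, and convergence rests on a bounded loss at each handover. In a periodic game, each wait covers many seasons. Every rate is then averaged before the ratios are taken, and the lag is multiplied by about $\Lambda$ in each lap. If $\Lambda>1$, this proportional gain exceeds the bounded loss once $G$ is large.

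This picture has several precedents. Products of rates decide the stability of heteroclinic cycles~\cite{hs}, and averaged invasion rates decide coexistence in fluctuating environments~\cite{chesson,bl}. A cycle along which both players remain indifferent between two actions appears in fictitious play~\cite{svh}. What matters here is that the zero-sum structure puts every relay cycle exactly at the threshold of stability.

\section{Theory on Games with Relay Cycles}
\subsection{Divergence under Slow Variation}
We now consider any number of actions and any wave shape.

\begin{theorem}[The index decides the stability of a relay]\label{T3}
Let $U(\phi)$ be a $2\pi$-periodic $C^1$ curve of games with a common relay cycle of index $\Lambda\neq1$. Fix a regularizer and $\eta\le1/(4L)$. There is $\omega_0>0$ such that the following holds for $U_t=U(\omega t)$ with $0<\omega\le\omega_0$. Let $s_0$ be any score at which $a_1$ has lag above $\omega^{-3}+1$ and all other lags are below $1$.
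\begin{enumerate}
\item If $\Lambda>1$, learning diverges, and neither player's time-average strategy converges.
\item If $\Lambda<1$, then $E_t<\omega^{-2}$ at some time $t$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof sketch.} While $a_k$ is far behind, the damping keeps all lags other than those of $a_k$ and $a_{k+1}$ bounded. Two linear identities then give the rates of these two lags, without requiring the trajectory itself. Thus, a suitably weighted sum of the lags changes linearly in time, with the sign of $\Lambda-1$. When $\Lambda>1$, each wait lasts a fixed fraction of the elapsed time, so the time-average keeps moving. \qed

\medskip
Since all the stage games are regular, the Nash gap of a divergent trajectory is eventually bounded away from zero. In the same games, projected optimistic gradient descent with $\eta=1/(4L)$ has long-run mean squared gap $O(\omega)$, by the bound in~\cite{apfs}.

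\subsection{Sign of the Index}
Let $W$ be the pseudoinverse of $PUP$. The nonzero singular values of $PUP$ are the nonzero eigenvalues of learning in~\cite{faa}. Write $W_k:=W_{ji}$, where $i$ is the row and $j$ is the column among $a_k,a_{k+1}$.

\begin{theorem}[Every relay cycle can be destabilized]\label{T4}
Let $n\ge3$.
\begin{enumerate}
\item The games with a relay cycle form an open set that contains almost every circulant $n\times n$ game.
\item We have $\rho_k=z^*_{a_{k+1}}/|W_k|$ and $\sigma_k=z^*_{a_k}/|W_k|$. In particular, $\Lambda=1$ if either $z^*$ or $PUP$ is constant in time.
\item Let $\bar U$ have a relay cycle, and let $U(\phi)=\bar U+\varepsilon V\sin\phi$. Let $\zeta_k$ and $\chi_k$ be the derivatives of $\log z^*_{a_k}$ and $\log|W_k|$ at $\bar U$ in the direction $V$. Then
\[
\log\Lambda=\varepsilon^2q(V)+O(\varepsilon^3),\qquad q(V):=\frac12\sum_k\zeta_k(\chi_{k-1}-\chi_k).
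\]
The quadratic form $q$ takes both signs. Hence there is an open cone of directions $V$ for which $\Lambda>1$ at every sufficiently small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof sketch.} Each player's strategy in a subgame equilibrium differs from that in $z^*$ by a multiple of a row or column of $W$. The derivatives of $z^*$ and $W$ can be prescribed independently, and reversing the first one reverses the sign of $q$. \qed

\medskip
Thus, the equilibrium must move, and the interaction between the players must vary with it. The same two ingredients are needed for the time-average to grow without bound in the unconstrained analysis of~\cite{faa}.

\section{Theory on Divergence from the Equilibrium}
\subsection{Threshold Amplitude}
The initial scores in Thm.~\ref{T3} give strategies near the boundary. We next ask how strong a variation must be to bring the players there. In this section, $\bar U$ is a regular game with equilibrium $z^*$, and we assume
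\begin{equation}
\eta\le\frac1{4L},\qquad\|\bar U\|+\Gamma\eta\le L,\qquad\text{where }\Gamma:=\sqrt{2n}\,(1+3L^2). \label{step}
\end{equation}

\begin{theorem}[The threshold has order $\eta$]\label{T5}
Fix any regularizer.
\begin{enumerate}
\item There are $\eta_0,c,C>0$, depending only on $\bar U$, $L$, and $\theta$, with the following property. If $\eta\le\eta_0$, $Q(s_0)=z^*$, and $\|U_t-\bar U\|\le\varepsilon\le c\eta$ for all $t$, then $\|z_t-z^*\|\le C\varepsilon/\eta$ for all $t$, and the lags stay bounded.
\item Let $\mc K$ be a compact set of scores, and let $\mc O$ be a nonempty open set of scores. For every large enough $T$, there are games $U_0=\bar U,U_1,\dots,U_{T-1}$ with $\|U_t-\bar U\|\le\Gamma\eta$ such that $s_T\in\mc O$ for every $s_0\in\mc K$.
\end{enumerate}
\end{theorem}

\noindent{\it Proof sketch.} In one round, the damping has order $\eta^2$ and the forcing has order $\eta\varepsilon$, which gives the first claim. For the second, we wait until all trajectories gather at the equilibrium. A variation of size $O(\eta)$, synchronized with the players, then cancels the damping. The undamped dynamics are recurrent, so small additional pushes lead anywhere. \qed

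\subsection{Divergence in a Single Periodic Game}
Thms.~\ref{T3} and~\ref{T5} suggest steering the players into the relay and then starting the seasons. In a periodic game, however, the steering sequence returns in every period and may break the relay. For three actions, we overcome this difficulty.

\begin{theorem}[Global divergence]\label{T6}
Let $\bar U$ be any $3\times3$ game with a relay cycle. Let the regularizer be entropic or Euclidean, and assume Eq.~\eqref{step}. For every compact set $\mc K$ of initial scores, there is a periodic game with $\|U_t-\bar U\|\le\Gamma\eta$ for all $t$ in which learning diverges from every $s_0\in\mc K$.
\end{theorem}

\noindent{\it Proof sketch.} A period consists of steering, $R^2$ rounds of seasons, a rest of order $R^3$, and a very long run of seasons. In the first period, the lag reaches order $R^2$ and loses only $O(R)$ during the rest. In later periods, the steering disturbs a $2\times2$ subgame. The seasons can raise this disturbance only to order $R$, and the rest removes it. \qed

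\section{Conclusion}
Prediction does not protect Follow the Regularized Leader from a moving equilibrium. Near every game with a relay cycle, arbitrarily weak and slow seasons make an open set of trajectories diverge. For three actions, a periodic variation of the order of the learning rate makes all trajectories from a compact set diverge. Three actions are necessary, since in $2\times2$ games a weak periodic variation gives only $E_t=O(\sqrt t)$ (Appendix~\ref{two}).

Several questions remain. We have proved the global theorem only for $3\times3$ games, and its wave shape depends on the algorithm, the learning rate, and $\mc K$. We do not know whether a single sinusoid of amplitude $O(\eta)$ suffices there. We also do not know whether games without a relay cycle can be destabilized by arbitrarily weak variation.

\appendix
\section*{Appendix}

\section{Estimates for the learning dynamics}
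\subsection{Lags and energy}
Let $h^*(s):=\max_{z\in\mc Z}[s\cdot z-h(z)]$ and $D(u,s):=h(u)+h^*(s)-s\cdot u$. Since $h$ is $1$-strongly convex, $Q=\nabla h^*$ is $1$-Lipschitz and $D(u,s)\ge\|u-Q(s)\|^2/2$. If $Q(s)$ is fully mixed, then $\Pi s=\Pi\nabla h(Q(s))$. Comparing $h^*$ with the sum of the two players' highest scores gives
\begin{equation}
\Big|D(u,s)-\sum_ru_r\gamma_r(s)\Big|\le2\max|h|. \label{Dlag}
\end{equation}

Both $\eta g_t$ and $\eta m_t$ have norm at most $\sqrt2/4$, so adding either one changes each lag by less than $1$. If $Q(s)_r>0$, moving probability from $r$ to its owner's highest-scoring action cannot increase $s\cdot z-h(z)$. This gives $\gamma_r(s)\le\theta'(1)-\theta'(Q(s)_r)$, and hence
\begin{equation}
z_{t,r}\le w(\gamma_{t,r}),\qquad w(\gamma):=\sup\{p\in(0,1]:1+\theta'(1)-\theta'(p)\ge\gamma\}, \label{weight}
\end{equation}
with $\sup\emptyset=0$. The function $w$ is nonincreasing, and
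\[
\int_0^\infty w(\gamma)\,d\gamma=1+\theta'(1)-\theta(1)+\theta(0)<\infty.
\]
In particular, $w(\gamma)\to0$ as $\gamma\to\infty$. For the entropic and Euclidean regularizers, $w(\gamma)\le\exp(1-\gamma)$.

Put $\hat z_t:=Q(s_t)$, and define
\begin{gather*}
d_t:=\|z_t-\hat z_t\|,\qquad e_t:=\eta\|\Pi(g_t-m_t)\|\le1,\qquad\nu_t:=\|U_t-U_{t-1}\|,\\
\Delta_t^2:=d_t^2+e_{t-1}^2,\qquad\Phi_t(u):=D(u,s_t)+e_{t-1}^2/2.
\end{gather*}
Then $\|\hat z_{t+1}-z_t\|\le e_t$, so $\|z_t-z_{t-1}\|\le d_t+e_{t-1}\le\sqrt2\Delta_t$. The next lemma is a form of the standard inequality for optimistic learning~\cite{rs,syr}.

\begin{lemma}[Energy]\label{L1}
For $t\ge1$ and $u\in\mc Z$, we have $e_t^2\le\Delta_t^2/4+4\eta^2\nu_t^2$ and
\[
\Phi_{t+1}(u)\le\Phi_t(u)-\Delta_t^2/4+\eta F_{U_t}(u)\cdot z_t+4\eta^2\nu_t^2 .
\]
\end{lemma}

\begin{proof}
The optimistic prediction satisfies $\|g_t-m_t\|\le L(d_t+e_{t-1})+\sqrt2\nu_t$. The extra-gradient prediction satisfies $\|g_t-m_t\|\le Ld_t$. In both cases $e_t\le(d_t+e_{t-1})/4+\sqrt2\eta\nu_t$, which gives the first claim. Smoothness of $h^*$ gives
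\begin{align*}
h^*(s_{t+1})&\le h^*(s_t+\eta m_t)+\eta(g_t-m_t)\cdot z_t+e_t^2/2\\
&=h^*(s_t)-D(z_t,s_t)+\eta g_t\cdot z_t+e_t^2/2.
\end{align*}
Here $D(z_t,s_t)\ge d_t^2/2$. By Eq.~\eqref{skew}, $g_t\cdot z_t=0$ and $-g_t\cdot u=F_{U_t}(u)\cdot z_t$. Thus $\Phi_{t+1}(u)-\Phi_t(u)\le-\Delta_t^2/2+e_t^2+\eta F_{U_t}(u)\cdot z_t$, and the first claim finishes the proof.
\end{proof}

\subsection{One step of the relay}
Fix a compact set $\mc U$ of games with a common relay cycle. All the relay data are Lipschitz on $\mc U$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mc U$, $L$, $\theta$, and $\eta$, and they may change from line to line. An interval of rounds, starting at time $1$ or later, is \emph{$\nu$-slow} if $U_t\in\mc U$ and $\nu_t\le\nu$ throughout it.

Fix $k$, and write $a=a_k$ and $b=a_{k+1}$. We call the other actions \emph{inner}. Let $\ell^k_t$ be the largest inner lag, and let $u_t,\rho_t,\sigma_t$ be the data of $a\to b$ in $U_t$. Put $\Phi^k_t:=\Phi_t(u_t)$. We omit the superscript when $k$ is fixed. The inner coordinates of $u_t$ are at least some $u_{\min}>0$, so Eq.~\eqref{Dlag} gives
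\begin{equation}
c\ell_t-C\le\Phi_t\le C(\ell_t+1). \label{compare}
\end{equation}
The vector $u_{t+1}-u_t$ is supported on inner actions and sums to zero for each player. Hence $|\Phi_{t+1}(u_{t+1})-\Phi_{t+1}(u_t)|\le C\nu_{t+1}(1+\ell_t)$. Within a $\nu$-slow interval, Lemma~\ref{L1} and Eq.~\eqref{relay} therefore give
\begin{equation}
\Phi_{t+1}\le\Phi_t-J_t+C\big(z_{t,a}+\nu(1+\Phi_t)\big),\qquad J_t:=\Delta_t^2/4+\eta\sigma_tz_{t,b}. \label{descent}
\end{equation}

\begin{lemma}[Averages]\label{L2}
Suppose that $[t,t+N]$ is $\nu$-slow and that $\ell\le B$ on it. The mean $\bar z$ of $z_t,\dots,z_{t+N-1}$ satisfies $\|\bar z-u_t\|\le C(B/N+\nu N+\bar z_a+\bar z_b)$.
\end{lemma}

\begin{proof}
We have $s_{t+N}-s_t=\eta N(F_{U_t}(\bar z)+O(\nu N))$. On the left, two inner coordinates of the same player differ by at most $2B$. Thus, the inner part of $\bar z$ solves the indifference and normalization equations of the subgame up to the stated error. These equations are nonsingular, uniformly on $\mc U$.
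\end{proof}

\begin{lemma}[Recovery]\label{L3}
There are constants $B_*\ge1$ and $c_0,C_0>0$ with the following property. Let $B\ge B_*$, and let $[t_0,t_1]$ be $c_0B^{-3}$-slow. Suppose that $\Phi_{t_0}\le B$ and that $z_{t,a}\le c_0B^{-2}$ for $t_0\le t<t_1$. Then $\Phi_t\le B+1$ on $[t_0,t_1]$, and $\Phi_t\le B_*$ for $t_0+C_0B^3\le t\le t_1$.
\end{lemma}

\begin{proof}
Cut the interval into windows of $N=\lceil\kappa B\rceil$ rounds. We choose $\kappa$ large, then $c_1$ small, and then $c_0$ small, all independently of $B$.

Consider a window that starts at $t$ with $\Phi_t\le B$. As long as $\Phi\le B+1$, the error terms in Eq.~\eqref{descent} sum to at most $C\kappa c_0/B$. By the choice of $c_0$, this is at most $c_1/(2N)\le1$. Hence $\Phi\le\Phi_t+1$ and $\ell\le CB$ throughout the window.

Suppose that the window is complete and that $\sum J_\tau<c_1/N$ over it. Since $\|z_\tau-z_{\tau-1}\|^2\le8J_\tau$, the Cauchy--Schwarz inequality gives $\|\bar z-z_t\|\le\sqrt{8c_1}$. Also, $\bar z_b\le Cc_1$. Lemma~\ref{L2} yields
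\[
\|z_t-u_t\|\le C(1/\kappa+\sqrt{c_1}+\kappa c_0)\le u_{\min}/2.
\]
Every inner action then has probability at least $u_{\min}/2$. By Eqs.~\eqref{weight} and~\eqref{compare}, $\Phi_t\le B_0$ for a constant $B_0$ independent of $B$.

Set $B_*:=B_0+2$. We have shown that a complete window starting above $B_0$ lowers $\Phi$ by at least $c_1/(2N)$. Any other window ends with $\Phi\le B_0+1$. By induction, every window starts with $\Phi\le B$. After at most $2NB/c_1+1$ windows, every window starts with $\Phi\le B_0+1$. This takes $O(B^3)$ rounds.
\end{proof}

\begin{lemma}[Rates]\label{L4}
Below, sums run over $t\le\tau<t'$.
\begin{enumerate}
\item Suppose that $[t,t']$ is $\nu$-slow and that $\ell\le B$ on it, with $B\ge1$. Then each of
\[
\sum z_{\tau,b},\qquad\Big|\gamma_{t',a}-\gamma_{t,a}+\eta\sum\rho_\tau\Big|,\qquad\Big|\gamma_{t',b}-\gamma_{t,b}-\eta\sum\sigma_\tau\Big|
\]
is at most $C_1\big(B+\nu B(t'-t)+\sum z_{\tau,a}\big)$.
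\item Suppose that $\bar U\in\mc U$, that $\|U_\tau-\bar U\|\le\varepsilon$ for $t-1\le\tau\le t'$, and that $\sum z_{\tau,a}\le1$. Then
\[
\gamma_{t',b}\ge\eta\sigma(\bar U)(t'-t)-C_1\big(1+\ell_t+\varepsilon(t'-t)\big).
\]
\end{enumerate}
The constant $C_1$ does not depend on $B$, $\nu$, or $\varepsilon$.
\end{lemma}

\begin{proof}
Summing Eq.~\eqref{descent} bounds $\sum z_{\tau,b}$. For $r\in\{a,b\}$, define $\psi^r=\psi^r(U)$ to equal $(z^*-u)/z^*_r$ on the actions of $r$'s owner and zero elsewhere. Its coordinates sum to zero, its $r$-coordinate is $1$, and its other nonzero coordinates are inner. Hence
\begin{equation}
\psi^r\cdot s_\tau=-\gamma_{\tau,r}+O(\ell_\tau). \label{psi1}
\end{equation}
The function $z\mapsto\psi^r\cdot F_U(z)$ is linear and depends only on the opponent's strategy. It takes the same value at all of the opponent's inner actions, because both $z^*$ and $u$ make the opponent indifferent among them. Evaluating at $z=u$ identifies that value. Therefore,
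\begin{equation}
\psi^a\cdot F_U(z)=\rho+O(z_b),\qquad\psi^b\cdot F_U(z)=-\sigma+O(z_a). \label{psi2}
\end{equation}
With $\psi_\tau:=\psi^r(U_\tau)$, we have
\[
\psi_{\tau+1}\cdot s_{\tau+1}-\psi_\tau\cdot s_\tau=\eta\,\psi_\tau\cdot g_\tau+(\psi_{\tau+1}-\psi_\tau)\cdot s_{\tau+1}.
\]
The last term is $O(\nu B)$, since $\psi_{\tau+1}-\psi_\tau$ is supported on one player's inner actions and sums to zero. Summing over $\tau$ proves the first part.

For the second part, fix $u$ and $\psi^b$ at their values in $\bar U$. Lemma~\ref{L1} and Eqs.~\eqref{relay} and~\eqref{Dlag} give $\ell_{t'}\le C(1+\ell_t+\varepsilon(t'-t))$. Eq.~\eqref{psi2} gives $\psi^b\cdot(s_{t'}-s_t)=-\eta\sigma(\bar U)(t'-t)+O(1+\varepsilon(t'-t))$. Now apply Eq.~\eqref{psi1}.
\end{proof}

\subsection{The whole relay}
Let $\rho_{\min}$ be the minimum of all $\rho_k$ on $\mc U$. We choose the following constants in order, valid for every $k$.
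\begin{itemize}
\item Choose $G_0$ with $w(G_0)\le c_0B_*^{-2}$ and $C_1w(G_0)\le\eta\rho_{\min}/4$.
\item Choose $B_1\ge B_*$ so that $\ell^k_t\le2$ implies $\Phi^k_t\le B_1$, and so that $\Phi^k_t\le B_*+1$ and $\gamma_{t,a_k}\le G_0$ together imply $\Phi^{k+1}_t\le B_1$. This is possible by Eq.~\eqref{compare}.
\item Choose $B_2\ge1$ so that $\Phi^k_t\le B_1+1$ implies $\ell^k_t\le B_2$.
\item Put $N_1:=\lceil C_0B_1^3\rceil$. Choose $G_1>\max(B_2,G_0+N_1)$ with $w(G_1-N_1)\le c_0B_1^{-2}$.
\item Choose $0<\nu_0\le c_0B_1^{-3}$ with $C_1\nu_0B_2\le\eta\rho_{\min}/4$.
\end{itemize}
A time $t$ is \emph{$k$-ready} if $\Phi^k_t\le B_1$ and $\gamma_{t,a_k}\ge G_1$. A \emph{phase of type $k$} starts at a $k$-ready time and ends when $\gamma_{t,a_k}\le G_0$ first holds. The trajectory \emph{follows the relay} at time $t_1$ if there is a ready time $t_0\le t_1$ such that $[t_0,t_1]$ is $\nu_0$-slow and $E_t\ge G_1$ on it.

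\begin{lemma}[Phases]\label{L5}
Such an interval $[t_0,t_1]$ splits into consecutive phases of types $k,k+1,\dots$, the last of which may be incomplete. In a phase of type $k$, we have $\ell^k\le B_2$ and $\sum z_{\tau,a_k}\le C$. A phase that starts at $t$ has length at most $CE_t$. If it is complete and is not the first, its length is at least $E_t-G_0$.
\end{lemma}

\begin{proof}
Consider a phase of type $k$. In its first $N_1$ rounds, the lag of $a_k$ is at least $G_1-N_1>G_0$. Lemma~\ref{L3} with $B=B_1$ gives $\Phi^k\le B_1+1$ during these rounds and $\Phi^k\le B_*$ at their end. In the rest of the phase, $z_{\tau,a_k}\le w(G_0)$, so Lemma~\ref{L3} with $B=B_*$ gives $\Phi^k\le B_*+1$. Thus $\ell^k\le B_2$ throughout.

When the phase ends, $\Phi^{k+1}\le B_1$, and all lags except that of $a_{k+1}$ are below $G_1$. Hence $a_{k+1}$ has the largest lag, and this time is $(k+1)$-ready. The lower bound on the length follows because a lag changes by less than $1$ per round.

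Let $t'$ be the last time of the phase, complete or not. Lemma~\ref{L4} on $[\tau,t']$ gives
\[
\gamma_{\tau,a_k}\ge\eta\rho_{\min}(t'-\tau)/2-C_1B_2.
\]
This bounds the length from above. It also bounds $\sum z_{\tau,a_k}$, by Eq.~\eqref{weight} and the integrability of $w$.
\end{proof}

Consequently, on a $\nu$-slow part of a phase with length $N$, the errors in Lemma~\ref{L4}(1) are at most $C(1+\nu N)$.

Now let $U(\phi)$ be a $2\pi$-periodic $C^1$ curve in $\mc U$. Constants may depend on this curve, but not on $\omega$. By the definition of $\Lambda$, there are weights $\lambda_k>0$ with $\lambda_{k+1}\bar\sigma_k=\Lambda^{1/K}\lambda_k\bar\rho_k$ for all $k$ modulo $K$. Put
\[
H_t:=\sum_k\lambda_k\gamma_{t,a_k}.
\]
We always have $H_t\le CE_t$. While the trajectory follows the relay, the largest lag belongs to an action of the cycle, so also $H_t\ge cE_t$.

\begin{lemma}[Growth]\label{L6}
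If $\Lambda>1$, there is $c_2>0$ such that the following holds for all small $\omega$. Suppose that the trajectory follows the relay at $t_1$, that $E_{t_1}\ge\omega^{-3}$, and that $U_t=U(\omega t)$ on $[t_1,t_2]$. Then it follows the relay up to $t_2$, and
\[
H_t\ge H_{t_1}+c_2(t-t_1)-C/\omega\qquad(t_1\le t\le t_2).
\]
\end{lemma}

\begin{proof}
For small $\omega$, we have $\nu_t\le C\omega\le\nu_0$ after $t_1$, and $\omega^{-2}\ge G_1$. We first work up to any time until which $E\ge\omega^{-2}$ holds.

Comparison with an integral shows that the sum of $\rho_k(U(\omega\tau))$ over $N$ consecutive rounds is $N\bar\rho_k+O(\omega N+1/\omega)$. The same holds for $\sigma_k$. Thus, over $N$ rounds of a phase of type $k$, the change in $H$ is
\begin{equation}
\eta(\Lambda^{1/K}-1)\lambda_k\bar\rho_kN+O(\omega N+1/\omega). \label{gain}
\end{equation}
For a suitable $c_2$ and small $\omega$, this is at least $2c_2N-C/\omega$. Every phase that meets our interval, except the first and the last, has $N\ge\omega^{-2}-G_0$. Each such phase therefore gains at least $c_2N$. Summation proves the inequality.

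In turn, the inequality gives $E_t\ge c\omega^{-3}-C/\omega>\omega^{-2}+1$. Hence $E\ge\omega^{-2}$ holds in the next round as well, and induction completes the proof.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem~\ref{T3}}
\begin{proof}
Let $\mc U$ be the image of the curve. For small $\omega$, time $1$ is $1$-ready and $E_1\ge\omega^{-3}$.

Suppose that $\Lambda>1$. By Lemma~\ref{L6}, the trajectory follows the relay forever and $E_t\ge ct$ for large $t$. By Lemma~\ref{L5}, there are infinitely many phases, and a phase starting at a large time $t$ has length at least $ct$. If the time-average of $z_{t,a_k}$ converged, its means over the phases would therefore converge to the same limit.

Over phases of type $k$, these means tend to zero by Lemma~\ref{L5}. In a phase of type $k+1$, the action $a_k$ is inner, because $K\ge4$. Cut such a phase into windows of a fixed length $N$, and apply Lemma~\ref{L2} to each. By Lemmas~\ref{L4} and~\ref{L5}, the mean of $z_{t,a_k}$ over the phase is at least
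\[
u_{\min}-C(1/N+\omega N)-o(1).
\]
Choose $N$ large and then $\omega_0$ small. This lower bound eventually exceeds $u_{\min}/2$, so the time-average of $z_{t,a_k}$ does not converge. The cycle contains actions of both players, which proves the first claim.

Suppose that $\Lambda<1$ and that $E_t\ge\omega^{-2}$ for all $t$. Then Eq.~\eqref{gain} holds in every phase with a negative leading term. The same summation gives $H_t\to-\infty$, contradicting $H_t\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}
\begin{proof}
Let $U$ be regular, and consider a row $i$ and a column $j$. Suppose that $(x,y)$ has $x_i=y_j=0$ and makes each player indifferent among their other actions. Let $\alpha$ and $\beta$ be the excess payoffs of $i$ and $j$ over those actions. Then $PU(y-y^*)=\alpha P\ee_i$ and $-PU^{\rm T}(x-x^*)=\beta P\ee_j$, where $\ee_i$ and $\ee_j$ are unit vectors. Hence
\begin{equation}
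y=y^*+\alpha W\ee_i,\qquad x=x^*-\beta W^{\rm T}\ee_j,\qquad\alpha W_{ji}=-y^*_j,\qquad\beta W_{ji}=x^*_i. \label{W}
\end{equation}
This gives the formulas in part 2. If $z^*$ or $W$ is constant, the product defining $\Lambda$ telescopes to $1$.

For part 1, openness has already been noted. A circulant $U$ for which $PUP$ has rank $n-1$ is regular with uniform equilibrium, and its $W$ is circulant. Pseudoinversion is a rational involution of the circulant matrices with zero row sums and rank $n-1$. Thus, for almost every circulant $U$, each row of $W$ has a unique minimum and a unique maximum. These entries are negative and positive, respectively, and each is also the unique extremum of its kind in its column.

At such an entry $W_{ji}$, Eq.~\eqref{W} defines a profile whose only zero coordinates are $i$ and $j$ and whose other coordinates are positive. It is a fully mixed equilibrium of the subgame. Every equilibrium of the subgame must then satisfy Eq.~\eqref{W}, so the subgame is regular. A minimum gives $i\to j$, and a maximum gives $j\to i$. Every action therefore has a successor, and a cycle exists.

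For part 3, let $f$ be positive and analytic near $\bar U$. Along $U(\phi)=\bar U+\varepsilon V\sin\phi$, Taylor expansion gives
\[
\log\overline{f}-\overline{\log f}=\frac{\varepsilon^2}{4}(\partial_V\log f)^2+O(\varepsilon^3).
\]
By Eq.~\eqref{neutral}, $\sum_k(\overline{\log\sigma_k}-\overline{\log\rho_k})=0$. Using part 2, we obtain
\[
\log\Lambda=\frac{\varepsilon^2}4\sum_k\big[(\zeta_k-\chi_k)^2-(\zeta_{k+1}-\chi_k)^2\big]+O(\varepsilon^3)=\varepsilon^2q(V)+O(\varepsilon^3).
\]

It remains to show that $q$ takes both signs. We have
\[
\partial_VW=-WVW,\qquad\partial_Vy^*=-WVy^*,\qquad\partial_Vx^*=-W^{\rm T}V^{\rm T}x^*.
\]
Choosing $PVP$ makes $\partial_VW$ any matrix with zero row and column sums. Adding a matrix $v\one^{\rm T}+\one v'^{\rm T}$ to $V$ leaves $\partial_VW$ unchanged and makes $\partial_Vx^*$ and $\partial_Vy^*$ any vectors with zero sum.

Choose $k$ so that $i=a_k$ is a row. Let $j=a_{k-1}$, and take a column $j'\notin\{a_{k-1},a_{k+1}\}$ and two further rows $i',i''$. Prescribe
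\[
\partial_VW=(\ee_j-\ee_{j'})(\ee_i-\ee_{i'})^{\rm T},\qquad\partial_Vx^*=\pm(\ee_i-\ee_{i''}),\qquad\partial_Vy^*=0.
\]
Only the actions $i$ and $i''$ can have nonzero $\zeta$. The entries of $W$ that involve $i''$ have zero derivative. Also, $\chi_{k-1}=1/W_{ji}$ and $\chi_k=0$. Thus $q(V)=\pm1/(2x^*_iW_{ji})$.
\end{proof}

\subsection{Proof of Theorem~\ref{T5}}
\begin{proof}
In this proof, write $\Phi_t:=\Phi_t(z^*)$. We have $F_{\bar U}(z^*)\cdot z=0$ and, by regularity, $\|z-z^*\|\le C\|\Pi F_{\bar U}(z)\|$ for all $z\in\mc Z$.

\medskip\noindent\textbf{Weak variation:}
In this part, constants do not depend on $\eta$. Set $U_{-1}=\bar U$, $z_{-1}=z^*$, and $e_{-1}=0$. Since $\Pi F_{\bar U}(z^*)=0$, Lemma~\ref{L1} then holds at $t=0$ too, and $\Phi_0=0$.

Fix $\delta>0$ with $2\delta<\min_rz^*_r$, and take $\eta_0$ small enough that $\sqrt2L\eta_0\le\delta$. Suppose that $\Phi_t\le\delta^2/2$. Then $\hat z_t$ and $\hat z_{t+1}$ lie within $2\delta$ of $z^*$, where $\nabla h$ is Lipschitz. Hence
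\[
\eta\|\Pi g_t\|\le C\|\hat z_{t+1}-\hat z_t\|\le C(d_t+e_t)\le C(\Delta_t+\eta\varepsilon).
\]
It follows that $\eta\|z_t-z^*\|\le C(\Delta_t+\eta\varepsilon)$. This gives both
\begin{gather*}
\Phi_t\le C\|\hat z_t-z^*\|^2+\Delta_t^2\le C(\Delta_t^2/\eta^2+\varepsilon^2),\\
\eta F_{U_t}(z^*)\cdot z_t=\eta F_{U_t-\bar U}(z^*)\cdot(z_t-z^*)\le\Delta_t^2/8+C\varepsilon^2.
\end{gather*}
Lemma~\ref{L1} now yields $\Phi_{t+1}\le(1-c\eta^2)\Phi_t+C\varepsilon^2$. If $\varepsilon/\eta$ is small enough, induction gives $\Phi_t\le C\varepsilon^2/\eta^2\le\delta^2/2$ for all $t$. The lags are bounded by Eq.~\eqref{Dlag}. Finally, $\|z_t-z^*\|\le\|\hat z_{t+1}-z^*\|+e_t\le2\sqrt{\Phi_{t+1}}$.

\medskip\noindent\textbf{Gathering at the equilibrium:}
First play the fixed game $\bar U$. By Lemma~\ref{L1}, $\Phi_t$ is nonincreasing for $t\ge1$, the lags are bounded, and $\Delta_t\to0$. For each fixed $N$, we have $\Pi(s_{t+N}-s_t)=\eta N\,\Pi F_{\bar U}(z_t)+o(1)$, and the left side is bounded independently of $N$. Thus $z_t\to z^*$. It follows that $\Pi s_t\to s^*:=\Pi\nabla h(z^*)$ and $\Phi_t\to0$.

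Each $\Phi_t$ is continuous in $s_0$, so Dini's theorem makes its convergence uniform on $\mc K$. Therefore $(\Pi s_t,z_{t-1})\to(s^*,z^*)$ uniformly on $\mc K$. The outcome of a fixed finite sequence of games depends continuously on this pair. Hence it suffices to steer the single state $(s^*,z^*)$ into $\mc O$, and to precede the steering by enough rounds of $\bar U$.

\medskip\noindent\textbf{Steering:}
We combine the recurrence argument of~\cite{mpp} with the classical passage from recurrence to controllability~\cite{lobry}. Let $f$ be the time-$\eta$ map of $\dot s=\Pi F_{\bar U}(Q(s))$ on $\Pi\mathbb R^{2n}$. This vector field is Lipschitz. It is divergence-free, because each player's component depends only on the other player's score. It also conserves $D(z^*,s)$, whose sublevel sets are compact. By the Poincar\'e recurrence theorem, the recurrent points of $f$ are dense.

Consider the endpoints of all chains $\xi_0=s^*,\xi_1,\dots,\xi_N$ with $N\ge1$ and $\|\xi_{j+1}-f(\xi_j)\|<\eta^2$. They form a nonempty open set. This set is also closed. Indeed, a point $s$ in its closure is within $\eta^2/2$ of a recurrent endpoint $s'$. We can follow $f$ from $s'$ until it returns within $\eta^2/2$ of $s'$, and replace that last point by $s$. By connectedness, some chain ends in $\mc O$.

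We realize this chain one round at a time. For $v=(v',v'')\in\Pi\mathbb R^{2n}$ with $\|v\|\le(1+3L^2)\eta$, put $U_t=\bar U+v'\one^{\rm T}-\one v''^{\rm T}$. Then $\|U_t-\bar U\|\le\Gamma\eta$ and $\Pi F_{U_t}(z)=\Pi F_{\bar U}(z)+v$. Given $\Pi s_t=\xi_j$, the strategy $z_t=z_t(v)$ is continuous in $v$ and lies within $\sqrt2L\eta$ of $Q(\xi_j)$. We need
\[
v=(\xi_{j+1}-\xi_j)/\eta-\Pi F_{\bar U}(z_t(v)).
\]
Since $\|f(\xi)-\xi-\eta\Pi F_{\bar U}(Q(\xi))\|\le L^2\eta^2$, the right side has norm at most $(1+L^2+\sqrt2L^2)\eta\le(1+3L^2)\eta$. Brouwer's fixed point theorem provides a solution.
\end{proof}

\subsection{Proof of Theorem~\ref{T6}}
Let $\mc U$ be a small closed ball around $\bar U$ in which all games have the given relay cycle and norm at most $L$. By Thm.~\ref{T4}, choose $V$ with $\|V\|=1$ and $q(V)>0$. Choose $0<\varepsilon\le\eta$ so small that $U(\phi)=\bar U+\varepsilon V\sin\phi$ lies in $\mc U$, that $\Lambda>1$, and that
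\begin{equation}
C_1\varepsilon\le\eta\min_k\sigma_k(\bar U)/2. \label{eps}
\end{equation}
Choose $\omega$ small enough for Lemma~\ref{L6}, with $2\pi/\omega$ an integer. From now on, constants may also depend on $\varepsilon$ and $\omega$.

One period of the game consists of four blocks.
\begin{enumerate}
\item[I.] The $T$ games from Thm.~\ref{T5}(2) that steer $\mc K$ into the open set of scores in Thm.~\ref{T3}.
\item[II.] The games $U(\omega t)$, for $R^2$ rounds.
\item[III.] The game $\bar U$, for $2AR^3$ rounds.
\item[IV.] The games $U(\omega t)$, for $M$ rounds.
\end{enumerate}
We fix $T$, then the integer $A$, then a large $R$, and finally a large $M$. We take $T$, $R$, and $M$ to be multiples of $2\pi/\omega$. Then $U(\omega t)=\bar U$ at the start of each block, and the game is $\nu_0$-slow from the second round of block II to the start of the next period.

The following lemma controls the disturbance caused by block I.

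\begin{lemma}[A two-action subgame gains little]\label{L7}
For each $A_1\ge1$, there is $A_2\ge A_1$, independent of $A$, such that the following holds for large $R$. Let $[t,t']$ lie between the second round of block II and the end of block III. Suppose that $\ell^k_t\le A_1R$ and that $\gamma_{\tau,a_k}\ge R$ for $t\le\tau<t'$. Then $\ell^k\le A_2R$ on $[t,t']$. If this interval contains at least $A_2R^3$ rounds of block III, then $\Phi^k_{t'}\le B_*$.
\end{lemma}

\begin{proof}
Write $a=a_k$ and $b=a_{k+1}$, and let constants depend on $A_1$. First consider the part of the interval in block II. There, $\sum z_{\tau,a}\le R^2\exp(1-R)\le1$. By Lemma~\ref{L4}(2) and Eq.~\eqref{eps}, the lag of $b$ is at least $R$ after the first $CR$ rounds. During those first rounds, all lags grow by at most $CR$. We may therefore assume that both $a$ and $b$ have lags at least $R$.

Let $u=u^k(\bar U)$ and $\Psi_\tau:=\sum_ru_r\gamma_{\tau,r}$, so that $u_{\min}\ell_\tau\le\Psi_\tau\le2\ell_\tau$. Let $v_\tau$ be a pure profile of highest-scoring actions at time $\tau+1$. Both of these actions are inner. We have $\Psi_{\tau+1}=s_{\tau+1}\cdot(v_\tau-u)$ and $\Psi_\tau\ge s_\tau\cdot(v_\tau-u)$. By Eqs.~\eqref{skew} and~\eqref{relay},
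\begin{equation}
\Psi_{\tau+1}-\Psi_\tau\le\eta F_{U_\tau}(z_\tau)\cdot(v_\tau-u)\le C\|z_\tau-v_\tau\|+\eta F_{U_\tau-\bar U}(u)\cdot v_\tau. \label{pure}
\end{equation}

Cut the remaining part of block II into at most $R$ windows of length at most $R$. If a window starts with $\ell<2R$, then $\Psi\le6R$ throughout it.

Otherwise, some inner action has lag at least $R$ throughout the window. Its owner then has two actions with lags at least $R$ and plays the third with probability $1-O(\exp(-R))$. Against that third action, the opponent's two inner actions have different payoffs, because the $2\times2$ subgame is regular. On the ball $\mc U$, this payoff difference has constant sign and is bounded away from zero. Thus, the score difference of these two actions moves monotonically, by at least $c$ per round.

Consequently, $v_\tau$ changes at most once in the window, and $\sum\|z_\tau-v_\tau\|\le C$ by Eq.~\eqref{weight}. The partial sums of $U_\tau-\bar U$ are bounded. Eq.~\eqref{pure} then shows that $\Psi$ rises by at most $C$ during the window. Combining the two cases over all windows gives $\Psi\le CR$ in block II.

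From the second round of block III onward, $\nu_\tau=0$. Apply Lemma~\ref{L3} there with $B=CR$. Its hypothesis on $z_{\tau,a}$ holds because $\exp(1-R)\le c_0B^{-2}$ for large $R$. This proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T6}]
Apply Lemma~\ref{L7} with $A_1=1$ to obtain $A'$, and then with $A_1=A'$ to obtain $A''$. Fix an integer $A\ge A''+1$.

\medskip\noindent\textbf{First period:}
For every $s_0\in\mc K$, time $T+1$ is $1$-ready and $E_{T+1}\ge\omega^{-3}$. By Lemma~\ref{L6}, the trajectory follows the relay at the start of block III, with $E\ge cR^2$.

In block III, consider $H^0_t:=\sum_kz^*_{a_k}\gamma_{t,a_k}$. It is comparable to $E_t$ while the trajectory follows the relay. By Lemmas~\ref{L4} and~\ref{L5} and Eq.~\eqref{neutral}, it changes by at most $C$ within each phase. As long as $H^0$ is at least half of its value at the start of the block, all phases but the first and the last have length at least $cR^2$. There are thus $O(R)$ phases, and the total loss is $O(R)$. For large $R$, $H^0$ therefore never falls to half of its starting value.

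Hence the trajectory follows the relay at the start of block IV, with $E\ge cR^2\ge\omega^{-3}$. By Lemma~\ref{L6}, it follows the relay at the end of the period, with $H\ge c_2M/2$ for large $M$.

\medskip\noindent\textbf{Later periods:}
Suppose that a period starts with the trajectory following the relay and $H\ge c_2M/2$. Let $T'$ be the total length of blocks I--III. Lags change by less than $1$ per round. Hence, for large $M$, we have $E>T'+A'R+\omega^{-3}$ throughout these blocks. At the start of the period, $\ell^k\le B_2$ for some $k$. We take $R\ge\max(G_1,B_2+T+1)$, so that $\ell^k\le R$ in the second round of block II.

Let $t'$ be the first time from that round onward at which $\gamma_{t',a_k}<R$. If there is no such time up to the midpoint of block III, Lemma~\ref{L7} shows that the midpoint is $k$-ready.

Otherwise, Lemma~\ref{L7} shows that at time $t'$ all lags except that of $a_{k+1}$ are at most $A'R$. Thus $\ell^{k+1}_{t'}\le A'R$, and $a_{k+1}$ has the largest lag, which stays above $R$ until the end of block III. A second application of Lemma~\ref{L7}, now with $k+1$, shows that the end of block III is $(k+1)$-ready.

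In both cases, the trajectory follows the relay at the start of block IV, with $E\ge\omega^{-3}$. Blocks I--III lower $H$ by at most $CT'$, and block IV raises it by at least $c_2M-C$. For large $M$, the period raises $H$ by at least $c_2M/2$ and ends with the trajectory following the relay. By induction, $H_t$, and hence $E_t$, grows linearly in $t$.
\end{proof}

\section{Discussion of two-action games}\label{two}
Suppose that a periodic $2\times2$ game stays in a closed ball of regular games. Let $\bar U$ be its mean over one period, and let $u$ be the equilibrium of $\bar U$. The partial sums of $U_t-\bar U$ are bounded, and Eq.~\eqref{pure} holds with all four actions regarded as inner. The window argument of Lemma~\ref{L7} applies to every regularizer, because $Rw(R)$ is bounded. With windows of length $R=\lceil\sqrt t\,\rceil$, it gives $E_t=O(\sqrt t)$ from every initial score. Thus, linear growth of the lags under weak periodic variation of a regular game requires at least three actions.

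\end{document}
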